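# Sharp Bounds on the Value of Basis Selection in Gaussian Kernel Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernel matching pursuit selects $k$ of $m$ training examples and learns in the span of their kernel functions. We determine what this freedom of selection is worth for a Gaussian kernel of fixed width, when the inputs have a bounded density on a cube of fixed dimension $d$. It is worth a factor of order $\min\{k,\ln m/\ln k\}^{d-1}$ in the number of basis vectors. One random set that is larger by this factor nearly reproduces every function supported on any $k$ examples, however large its coefficients. No subspace of smaller order of dimension does so. For $k\ge m^{\epsilon}$ the factor is a constant, and the random set can be replaced by an arbitrary set of $O(k)$ examples. In that range we deduce that $O(k)$ greedy steps match exhaustive search over $k$-subsets for every labelling, up to a superpolynomially small error. We also deduce a risk bound with no logarithmic charge for selection, and a bound on spurious canonical correlations.

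**Index Terms**—Gaussian kernel, matching pursuit, Nyström approximation, sample compression, sparsity, Vandermonde determinants.

## I. INTRODUCTION

Sparse kernel algorithms spend much of their effort deciding which training examples to keep. Hussain, Shawe-Taylor, Hardoon and Dhanjal [1] place three of them in one scheme: kernel matching pursuit (KMP) [2], sparse kernel principal components analysis [3], and sparse kernel canonical correlation analysis. Each chooses $k$ of the $m$ examples and then solves a linear problem in their span. The bounds of [1] pay for this choice with a union bound over $\binom mk$ subspaces.

We ask how different these subspaces are. More precisely, *how many examples, taken without looking at the data, are needed to do everything that any $k$ chosen examples can do?* We answer this for the Gaussian kernel, which is the one used to illustrate the bounds of [1]. The answer is of order

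$$k\cdot\min\Big\{k,\ \frac{\ln m}{\ln k}\Big\}^{d-1}.$$

Selection is therefore worth at most a constant factor when $k$ is a power of $m$. It reaches its full value $k^{d-1}$ only when $m$ is as large as $k^{\Omega(k)}$.

We begin with the upper bound (Theorem 2). The obstacle is that KMP does not constrain its coefficients. A combination of a few Gaussians can cancel to very high order, and after rescaling it may oscillate rapidly. Decay of the kernel's eigenvalues does not control such functions. Our main technical result (Theorem 1) limits the order of cancellation that any $k$ points of a random sample can achieve. We then prove the matching lower bound (Theorem 3) by selecting examples that lie close to a line.

Next we replace the random set by an arbitrary one (Theorem 4). We apply the results to the approximation error of KMP (Corollary 1), its risk (Corollary 2), and sparse canonical correlation analysis (Corollary 3).

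## II. RELATED WORK

Random selection of basis vectors is the Nyström method [4]. Bach [5] and Rudi *et al.* [6] show that it matches regularized kernel regression, and Belkin [7] gives nearly exponential approximation rates for smooth radial kernels. Karvonen and Oates [8] bound the Gaussian Nyström residual for arbitrary points on a line and for sets containing a Cartesian grid. These results control functions of moderate norm in the reproducing kernel Hilbert space (RKHS). The functions available to KMP have no such bound, and our errors are relative to their $L^2$ norm.

Orthogonal matching pursuit with $O(k)$ steps is known to compete with the best $k$ terms under the restricted isometry property [9], [10]. Other guarantees depend on sparse eigenvalues [11]. These do not help here: by (2) below, every large set of $k$ columns has condition number at least $\exp(ck^{1/d}\ln k)$.

Barron [12] and Kůrková and Sanguineti [13] separate variable from fixed bases by counting orthogonal functions. The last step of our lower bound is that argument. Nielsen [14] uses free, collinear centres to make sums of Gaussians violate an isotropic Bernstein inequality. Our lower bound uses the same geometry, and our upper bound shows that a random sample offers nothing better.

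That the span of a fixed set of exponentials tends to a polynomial space in the flat limit goes back to de Boor and Ron [15]; see also [16]. We take no flat limit, and we need uniformity over all subsets. We know of no earlier bound of this kind.

Lemmas 1 and 2 and the first step of Lemma 5 are standard estimates of Remez and Cartan type (compare [17]). The last step of Lemma 5 is the sample compression argument of [18], which [1] applied to subspaces.

## III. BASIS SELECTION ANALYSIS

### A. Preliminaries

The inputs $x_1,\dots,x_m$ are drawn independently from a distribution $\mathcal D$ on $\Omega=[-1,1]^d$ with density at most $M$. The kernel is $\kappa(x,z)=e^{-\gamma\|x-z\|^2/2}$, with RKHS $\mathcal H$. Positive constants $c,C$ depend only on $d,\gamma,M$ and may change from line to line.

Write $[K]=\{1,\dots,K\}$ and $V_J=\operatorname{span}\{\kappa(\cdot,x_i):i\in J\}$. A function is *$k$-sparse* if it lies in some $V_J$ with $|J|\le k$. Let

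$$\|f\|_{\mathcal D}^2=\int f^2\,d\mathcal D,\qquad \|f\|_S^2=\frac1m\sum_{i=1}^mf(x_i)^2 .$$

Statements about $\|\cdot\|_*$ apply to both norms. Note that $\|f\|_*\le\sup|f|\le\|f\|_{\mathcal H}$. For $2\le k\le m$ put

$$L=\frac{\ln m}{\ln k},\qquad \Lambda=\min\{k,L\},\qquad N=(k\Lambda^{d-1})^{1/d},\qquad \eta=k^{-N}.$$

Then $\max\{\Lambda,k^{1/d}\}\le N\le k$.

Let $g(x)=e^{-\gamma\|x\|^2/2}$. By [19], $\mathcal H$ consists of the functions $gF$, where $F=\sum_\alpha F_\alpha x^\alpha$, for which

$$\|gF\|_{\mathcal H}^2=\sum_\alpha F_\alpha^2\,\alpha!\,\gamma^{-|\alpha|}$$

is finite. Every $f\in V_J$ has the form $g(x)\int e^{\gamma x\cdot z}d\mu(z)$ for a signed measure $\mu$ on the points indexed by $J$, and conversely. In terms of the moments $\mu_\alpha=\int z^\alpha d\mu$,

$$f=g\sum_\alpha\frac{\gamma^{|\alpha|}\mu_\alpha}{\alpha!}x^\alpha,\qquad \|f\|_{\mathcal H}^2=\sum_\alpha\frac{\gamma^{|\alpha|}\mu_\alpha^2}{\alpha!}.\tag{1}$$

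Let $Q_n$ be the polynomials of degree at most $n$ in each variable. Let $\|q\|_1$ be the sum of the moduli of the coefficients of $q$. For $n\ge1$,

$$\sum_{|\alpha|>n}\frac{(9\gamma)^{|\alpha|}}{\alpha!}=\sum_{j>n}\frac{(9d\gamma)^j}{j!}\le (C/n)^n.\tag{2}$$

In particular, each $\kappa(\cdot,z)$ with $z\in\Omega$ is within $(C/n)^{n/2}$ of $gQ_n$ in $\mathcal H$. Since $N\ge k^{1/d}$, for any constants $C,C'$ there is a constant $C''$ such that

$$n\ge C''N\quad\Longrightarrow\quad (C/n)^{n/2}\le k^{-C'N}.\tag{3}$$

*Lemma 1:* Let $F$ be a polynomial in $j$ variables, of degree at most $b\ge1$ in each, with a coefficient of modulus $H>0$. Then

$$\int_{[-1,1]^j}(|F|/H)^{-1/(2b)}\le 8^j.$$

*Proof:* For $j=1$, factorization gives $|F(s)|/H\ge\prod_l|s-w_l|/(1+|w_l|)$, where the $w_l$ are the roots. For every complex $w$,

$$\int_{-1}^1\Big(\frac{1+|w|}{|s-w|}\Big)^{1/2}ds\le8,$$

as one sees by treating $|w|\le3$ and $|w|>3$ separately. Hölder's inequality with $b$ factors, padded with ones, proves this case.

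For $j>1$, write $F=\sum_r s^rF_r$ in the first variable, and choose the $F_r$ that contains the given coefficient. Integrating $|F|^{-1/(2b)}$ in $s$ gives at most $8|F_r|^{-1/(2b)}$. Induction finishes the proof. ∎

*Lemma 2:* Let $V\subseteq Q_n$, $n\ge1$, be spanned by monomials.

1. Every $q\in V$ satisfies $|q|\ge C^{-n}\|q\|_1$ on a set of $\mathcal D$-measure at least $3/4$.
2. Draw $K\ge C\dim V$ independent points from $\mathcal D$. With probability at least $1-e^{-cK}$, every $q\in V$ satisfies this inequality at half of the points or more.
3. On that event, any numbers $\nu_\alpha$, indexed by the monomials of $V$, are moments of a measure on the $K$ points with total variation at most $C^n\max|\nu_\alpha|$.

*Proof:* Some coefficient of $q$ has modulus at least $\|q\|_1/(n+1)^d$. Part 1 follows from Lemma 1 and Markov's inequality.

The sets $\{|q|<\theta\}$ are intersections of two halfspaces in the monomial features, so their VC dimension is at most $C\dim V$. For a class of VC dimension $v$ and $K\ge Cv$, all empirical frequencies are within $1/4$ of their expectations with probability at least $1-e^{-cK}$ [20]. This gives part 2.

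Finally, $|\sum_\alpha q_\alpha\nu_\alpha|\le C^n\max|\nu_\alpha|\max_i|q(x_i)|$ on $V$. Part 3 follows by the Hahn–Banach theorem. ∎

### B. Moments of Sparse Expansions

We will show that the moments of degree $O(N)$ of a measure on $k$ sample points control all its other moments. They need not control its total variation, because the points may cluster. We get around this by multiplying the measure by univariate polynomials that damp the clusters.

Single out one coordinate and write $x_i=(s_i,v_i)$ with $v_i\in[-1,1]^{d-1}$. Let $\Delta(J)=\prod_{i<i'\in J}|s_i-s_{i'}|$.

*Definition 1 (Layout):* A *$b$-layout* is a family of disjoint sets $J_\beta\subseteq[m]$ indexed by $\beta\in\{0,\dots,b-1\}^{d-1}$. Its *size* is $h=\sum_\beta|J_\beta|$. Its *determinant* is that of the $h\times h$ matrix $(s_i^rv_i^\beta)$, with rows $i\in\bigcup J_\beta$ and columns $(r,\beta)$, $0\le r<|J_\beta|$.

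*Lemma 3:* With probability at least $1-1/m$, for every choice of the coordinate and every $b\le m$, every $b$-layout of size $h$ satisfies

$$|\det|\ge m^{-Cbh}\prod_\beta\Delta(J_\beta).$$

*Proof:* Fix the $s_i$. The determinant is a polynomial in the $(d-1)h$ coordinates of the $v_i$, of degree less than $b$ in each. The coefficient of $\prod_\beta\prod_{i\in J_\beta}v_i^\beta$ is a product of Vandermonde determinants, of modulus $\prod_\beta\Delta(J_\beta)$.

The joint density of the $h$ points is at most $M^h$. Applying Lemma 1 and then integrating over the $s_i$ gives

$$\mathbb E\Big[\Big(|\det|\Big/\prod_\beta\Delta(J_\beta)\Big)^{-1/(2b)}\Big]\le(2M8^{d-1})^h.$$

So one layout fails with probability at most $(2M8^{d-1}m^{-C/2})^h$. There are at most $(mb^{d-1})^h\le m^{dh}$ layouts of size $h$. Sum over $h\ge1$, over $b$ and over the coordinate, with $C$ large. ∎

*Lemma 4:* Assume the event of Lemma 3. Let $\mu=\sum_{i\in J}c_i\delta_{x_i}$ with $|J|=j\ge1$, and let $a,b\in[m]$ satisfy $ab^{d-1}\ge j$. Let $\varepsilon>0$ bound $|\int s^rv^\beta d\mu|$ for all $r\le2a$ and $\|\beta\|_\infty\le2b$. Then there is a monic polynomial $p$ of degree less than $a$, with all roots in $[-1,1]$, such that

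$$|c_i|\,p(s_i)^2\le(2^am^b)^C\varepsilon$$

for at least $j/4$ indices $i\in J$.

*Proof:* Put $B=b^{d-1}$, $w_i=|c_i|^{1/2}$ and $\tau=(aB\varepsilon)^{1/2}$. Let $A$ be the $j\times aB$ matrix $(w_is_i^rv_i^\beta)$, with $r<a$ and $\|\beta\|_\infty<b$. Denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$.

*Step 1: at most $j/2$ singular values exceed $\tau$.* Let $\Sigma$ be the diagonal $\pm1$ matrix of signs of the $c_i$. The entries of $A^\top\Sigma A$ are moments of $\mu$, so $\|A^\top\Sigma A\|\le\tau^2$.

Let $U$ be spanned by the left singular vectors with singular value above $\tau$. If $\dim U>j/2$, then $U\cap\Sigma U\ne\{0\}$, so there are unit vectors $u,u'\in U$ with $u=\Sigma u'$. Write $u=Aq$ and $u'=Aq'$ with $\|q\|,\|q'\|<1/\tau$. Then $1=q^\top A^\top\Sigma Aq'<1$, a contradiction.

*Step 2: layouts describe the singular values.* Call a $b$-layout *admissible* if its sets lie in $J$ and have at most $a$ elements each. The empty layout is allowed. For $t>0$ define

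$$\Phi(t)=\prod_l\max\{1,\sigma_l/t\},\qquad \Psi(t)=\max_{\text{admissible}}\ \prod_\beta\Big(\Delta(J_\beta)\prod_{i\in J_\beta}\frac{w_i}t\Big).$$

We claim that, with $R=(2^am^b)^C$,

$$R^{-j}\Phi(t)\le\Psi(t)\le R^j\Phi(t).\tag{4}$$

Every $h\times h$ minor of $A$ has modulus at most $\sigma_1\cdots\sigma_h\le t^h\Phi(t)$. Together with Lemma 3, this gives the right-hand inequality.

For the left-hand one, choose $h$ with $\Phi(t)=\sigma_1\cdots\sigma_h/t^h$. By the Cauchy–Binet formula, $\sigma_1\cdots\sigma_h$ is at most the sum of the moduli of all $h\times h$ minors. Expand each minor by Laplace's formula, grouping its columns by $\beta$. Altogether there are at most $(aB)^j(B+1)^j$ terms. Each belongs to an admissible layout, and is a product over $\beta$ of $\prod_{i\in J_\beta}w_iv_i^\beta$ and a determinant $\det(s_i^{r_l})_{i\in J_\beta}$ with exponents $r_l<a$.

Passing to divided differences extracts the factor $\Delta(J_\beta)$ from this last determinant. A divided difference of $s^r$ of order $n$ on $[-1,1]$ has modulus at most $\binom rn$. Each remaining column therefore has $\ell_1$ norm at most $2^a$. So every term has modulus at most $2^{ah}t^h\Psi(t)$, and (4) follows.

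*Step 3: comparing two thresholds.* Put $T=R^8\tau$, and take a layout that attains $\Psi(T)$. Let $h$ be its size. Evaluating the same layout at $\tau$, and then using (4) and Step 1, we get

$$R^{8h}\le\frac{\Psi(\tau)}{\Psi(T)}\le R^{2j}\,\frac{\Phi(\tau)}{\Phi(T)}\le R^{2j}R^{4j}.$$

Hence $h\le3j/4<aB$, and some $J_\beta$ has fewer than $a$ elements. Let $p(s)=\prod_{i\in J_\beta}(s-s_i)$.

At least $j/4$ indices of $J$ are unused by the layout. Adding such an index $i$ to $J_\beta$ multiplies the layout's value by $w_i|p(s_i)|/T$. By maximality, $|c_i|p(s_i)^2\le T^2=R^{16}aB\varepsilon$. ∎

*Theorem 1 (Moment Bound):* There are constants $C_0,C$ such that the following holds on the event of Lemma 3, with $n_0=\lceil C_0N\rceil$. Every signed measure $\mu$ on at most $k$ sample points satisfies

$$|\mu_\alpha|\le3^{|\alpha|}\,k^{CN}\max_{\|\alpha'\|_\infty\le n_0}|\mu_{\alpha'}|\qquad\text{for all }\alpha.$$

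*Proof:* Let $\varepsilon>0$ be any upper bound for the maximum. Fix a coordinate $s$. We first find a monic polynomial $P$ of degree at most $n_0$, with roots in $[-1,1]$, such that

$$\int|P(s)|\,d|\mu|\le k^{CN}\varepsilon.\tag{5}$$

Start with $\mu^0=\mu$. While $\mu^\ell$ has $j_\ell>\Lambda$ atoms, apply Lemma 4 with

$$a_\ell=\lceil(j_\ell\Lambda^{d-1})^{1/d}\rceil,\qquad b_\ell=\lceil(j_\ell/\Lambda)^{1/d}\rceil$$

to obtain $p_\ell$. Form $\mu^{\ell+1}$ from $p_\ell^2\mu^\ell$ by deleting the atoms that the lemma shows to be small.

The parameters satisfy $b_\ell\le a_\ell\le j_\ell\le a_\ell b_\ell^{d-1}$. A step occurs only if $\Lambda<k$. In that case $m=k^\Lambda$, and so $m^{b_\ell}\le k^{2a_\ell}$. Since $j_\ell\le(3/4)^\ell k$, we have $\sum_\ell a_\ell\le CN$. Choose $C_0$ so that $n_0\ge2\sum_\ell a_\ell+N$.

Define $\varepsilon_0=\varepsilon$ and $\varepsilon_{\ell+1}=k^{Ca_\ell}\varepsilon_\ell$, with $C$ large. We claim that $\varepsilon_\ell$ bounds the moments of $\mu^\ell$ of degree at most $n_0-2\sum_{i<\ell}a_i$ in each variable. This range contains the moments that Lemma 4 requires. So if the claim holds at step $\ell$, the deleted atoms have total variation at most $\varepsilon_{\ell+1}/2$. Also $\|p_\ell^2\|_1\le4^{a_\ell}$. Together these give the claim at step $\ell+1$.

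At the end at most $\Lambda\le N$ atoms survive. Let $P$ be the product of all the $p_\ell^2$ and of the factors $s-s_i$ for the survivors. Then $P$ vanishes at the survivors. Each deleted atom is multiplied by at most $2^{n_0}$ through the later factors. This proves (5).

Newton interpolation of $s^r$ at the roots of $P$, counted with multiplicity, gives a polynomial $\rho_r$ of degree less than $n_0$ with

$$\|\rho_r\|_1\le\sum_n\binom rn2^n=3^r,\qquad |s^r-\rho_r(s)|\le2^r|P(s)|\quad\text{on }[-1,1].$$

Do this for each coordinate $z_l$, obtaining $P_l$ and $\rho_{l,r}$. Put $q(z)=\prod_l\rho_{l,\alpha_l}(z_l)$. Then $q\in Q_{n_0}$ and $\|q\|_1\le3^{|\alpha|}$. Replacing one factor at a time shows that

$$|z^\alpha-q(z)|\le3^{|\alpha|}\sum_l|P_l(z_l)|\quad\text{on }\Omega.$$

By (5), $|\mu_\alpha|\le3^{|\alpha|}(1+dk^{CN})\varepsilon$. ∎

### C. Upper Bound on the Value of Selection

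*Theorem 2:* There is a constant $C$ with the following property. Let $K=\lceil Ck\Lambda^{d-1}\rceil\le m$. There is a nonrandom space $G\subset\mathcal H$ of dimension at most $K$ such that, with probability at least $1-1/m-e^{-k}$, every $k$-sparse $f$ satisfies

$$\operatorname{dist}_{\mathcal H}(f,V_{[K]})\le\eta\|f\|_*\qquad\text{and}\qquad\operatorname{dist}_{\mathcal H}(f,G)\le\eta\|f\|_*.$$

*Proof:* Assume the event of Lemma 3. Represent $f$ as in (1), and let $\varepsilon$ be the maximum in Theorem 1. For $n\ge n_0$, let $f_n=gq_n$ be the part of the series (1) with $q_n\in Q_n$. Theorem 1 and (2) give

$$\|f-f_n\|_{\mathcal H}\le k^{CN}(C/n)^{n/2}\varepsilon.$$

For $\|\alpha\|_\infty\le n_0$ we have $\gamma^{|\alpha|}/\alpha!\ge k^{-CN}$. Hence $\|q_n\|_1\ge k^{-CN}\varepsilon$. Lemma 2, applied to $Q_n$ and the whole sample, yields

$$\|f_n\|_*\ge C^{-n}k^{-CN}\varepsilon.$$

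Take $n=\lceil C_1N\rceil$ with $C_1$ large. By (3), the first bound is at most half of the second. Thus $\varepsilon\le k^{CN}\|f\|_*$, and Theorem 1 becomes

$$|\mu_\alpha|\le3^{|\alpha|}k^{C_2N}\|f\|_*\qquad\text{for all }\alpha.\tag{6}$$

Now take a new value $n=\lceil C_3N\rceil$, and let $G=gQ_n$. By (6) and Lemma 2, there is a measure $\nu$ on the first $K$ points with $\nu_\alpha=\mu_\alpha$ for $\|\alpha\|_\infty\le n$. Its total variation, and hence each of its moments, is at most $C^nk^{C_2N}\|f\|_*$.

Let $\tilde f\in V_{[K]}$ correspond to $\nu$. By (1) and (2),

$$\|f-f_n\|_{\mathcal H}+\|\tilde f-f_n\|_{\mathcal H}\le k^{C_2N}(C/n)^{n/2}\|f\|_*.$$

By (3), this is at most $\eta\|f\|_*$ when $C_3$ is large.

Both uses of Lemma 2 concern spaces of dimension $O(N^d)=O(k\Lambda^{d-1})$. If the constant in $K$ is large, they apply and fail with total probability at most $e^{-k}$. ∎

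The set $[K]$ depends on neither the inputs nor the labels. The restriction $K\le m$ is harmless, since $V_{[m]}$ contains every sparse function.

### D. Lower Bound on the Value of Selection

The size $K$ in Theorem 2 has the optimal order. This remains true if $V_{[K]}$ is replaced by an arbitrary space of features, chosen after seeing the inputs, and only constant relative accuracy is required.

*Theorem 3:* With probability at least $1-Cm^{-1/2}-Ce^{-ck}$, the following holds. For every space $W$ of dimension $K\ge1$, with orthogonal projection $P_W$ in the norm $\|\cdot\|_*$, there is a nonzero $k$-sparse $f$ with

$$\|P_Wf\|_*^2\le\frac{CK}{k\Lambda^{d-1}}\,\|f\|_*^2.$$

*Proof:* Almost surely $V_{[k]}$ has dimension $k$ in both norms, by strict positive definiteness and analyticity of the kernel. Some member of an orthonormal basis then has $\|P_Wf\|_*^2\le K/k$. This settles the case $d=1$, and the case $\Lambda\le\Lambda_0$ for any constant $\Lambda_0$.

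Assume $d\ge2$ and $\Lambda>\Lambda_0$, so that $N>\Lambda_0$ and $m>k^{\Lambda_0}$. Put

$$a=\lfloor c_1N\rfloor,\quad b=\lceil N/\Lambda\rceil,\quad\delta=m^{-1/(2d)},\quad\Gamma=\{\omega\in\pi\mathbb Z^d:0<\|\omega\|\le c_2N\}.$$

We choose $c_1\le1/(2d)$ small, then $c_2$ small, and then $\Lambda_0$ large. Thus

$$b\le a,\qquad ab^{d-1}\le2^{d-1}c_1k,\qquad\delta^b\le k^{-N/(2d)}\le a^{-a},$$

and $|\Gamma|$ is of order $N^d$.

*Step 1: points near a line.* Fix $\omega\in\Gamma$. Let $u=\omega/\|\omega\|$, and let the columns of $U$ be an orthonormal basis of $u^\perp$. The cube is covered by $C\delta^{1-d}$ boxes

$$\{z+\sqrt d\,su+\delta Uv:(s,v)\in\Omega\},\qquad\|z\|\le C.$$

Fix one with mass at least $c\delta^{d-1}\ge cm^{-1/2}$, and call its centre $z_\omega$. By Chernoff's bound it contains at least $k$ sample points, except with probability $e^{-ck}$. In the coordinates $(s,v)$, the first $k$ of these are independent with density at most $C$.

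*Step 2: these points synthesize a wave.* Let $V$ be the polynomials of degree less than $a$ in $s$ and less than $b$ in each coordinate of $v$. Put $\zeta=\mathrm i\|\omega\|/(\gamma\sqrt d)$. Apply Lemma 2 to the rescaled distribution. Except with probability $e^{-ck}$, there is a complex measure $\nu$ on the $k$ points such that $\int q\,d\nu=q(\zeta,0)$ for all $q\in V$. Its total variation is at most $C^a(1+|\zeta|)^a$.

For $x\in\Omega$ consider

$$E(s,v)=\exp\big(\gamma x\cdot(\sqrt d\,su+\delta Uv)\big).$$

We have $E(\zeta,0)=e^{\mathrm i\omega\cdot x}$. The coefficient of $s^rv^\beta$ in $E$ has modulus at most $C^{r+|\beta|}\delta^{|\beta|}/(r!\,\beta!)$. So the moduli of the coefficients outside $V$ sum to at most $(C/a)^a+C\delta^b\le(C/a)^a$. It follows that

$$\Big|\int E\,d\nu-e^{\mathrm i\omega\cdot x}\Big|\le\Big(\frac{C(1+|\zeta|)}a\Big)^a+\sum_{r\ge a}\frac{(C|\zeta|)^r}{r!}\le2^{-a}.$$

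Multiply by $g(x)e^{\gamma z_\omega\cdot x}$. We obtain a complex combination $f_\omega$ of $k$ kernel functions that is within $C2^{-a}$, uniformly on $\Omega$, of

$$\psi_\omega(x)=g(x)\,e^{\gamma z_\omega\cdot x}e^{\mathrm i\omega\cdot x}.$$

In particular $\|f_\omega\|_*\ge c$. The construction succeeds for all $\omega\in\Gamma$, except with probability $Ck^de^{-ck}\le Ce^{-ck/2}$.

*Step 3: a small space cannot capture all the waves.* The Gram matrix of the functions $e^{\mathrm i\omega\cdot x}$, $\omega\in\Gamma$, in $L^2(\mathcal D)$ has norm at most $2^dM$. The empirical Gram matrix differs from it by a matrix of expected squared Frobenius norm at most $|\Gamma|^2/m\le Cm^{-1/2}$. So both have norm at most $C$, except with probability $Cm^{-1/2}$.

Summing over an orthonormal basis of $W$ now gives, for every bounded function $\chi$,

$$\sum_{\omega\in\Gamma}\|P_W(\chi e^{\mathrm i\omega\cdot x})\|_*^2\le CK\sup_\Omega|\chi|^2.$$

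Expand $e^{\gamma z_\omega\cdot x}$ in powers of $x$. Its coefficients are bounded by $C^{|\alpha|}/\alpha!$ uniformly in $\omega$. Taking $\chi=gx^\alpha$ and using the triangle inequality gives $\sum_\omega\|P_W\psi_\omega\|_*^2\le CK$. Therefore

$$\sum_\omega\|P_Wf_\omega\|_*^2\le CK+CN^d4^{-a}\le CK,\qquad\sum_\omega\|f_\omega\|_*^2\ge cN^d.$$

The real or imaginary part of some $f_\omega$ has the required property. ∎

## IV. EXTENSIONS: ARBITRARY COMPRESSION SETS

A greedy algorithm does not return a random set. To cover it, we show that no large set of examples is a poor one. Let

$$p_I(x)=\operatorname{dist}_{\mathcal H}(\kappa(\cdot,x),V_I)=\sup\{|u(x)|:\|u\|_{\mathcal H}\le1,\ u(x_i)=0\text{ for }i\in I\}.$$

The square of $p_I$ is the loss of sparse kernel principal components analysis in [1].

We use the volume sampling theorem of [21]. Among finitely many vectors one can choose at most $r$ such that the total squared distance of all the vectors to their span is at most $r+1$ times the total squared distance to any $r$-dimensional subspace.

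*Lemma 5:* Let $C\le n\le m$. With probability at least $1-1/m$, every $I\subseteq[m]$ with $|I|\ge C(n\ln m/\ln n)^d$ satisfies $\sup_\Omega p_I\le n^{-n}$.

*Proof:* *Step 1: sublevel sets.* Suppose $u=gF$ has $\|u\|_{\mathcal H}\le1$ and $|u(x_0)|\ge n^{-n}$ for some $x_0\in\Omega$. We claim that

$$\mathcal D\{|u|\le\theta\}\le m^{-4},\qquad\theta=m^{-C_4n}.\tag{7}$$

For a real unit vector $e$, put $\varphi(w)=F(x_0+we)$, and let $R=\sqrt n$. By Cauchy–Schwarz, $|F(z)|\le e^{\gamma\|z\|^2/2}$ for complex $z$. Hence $|\varphi|\le H:=e^{Cn}$ on $|w|\le R$. By Jensen's formula, $\varphi$ has at most $\ln(Hn^n)/\ln\sqrt R\le Cn$ zeros $w_l$ in $|w|\le\sqrt R$.

Divide $\varphi/H$ by the factors $R(w-w_l)/(R^2-\bar w_lw)$. The quotient $\psi$ has modulus at most one on $|w|\le R$, has no zeros in $|w|\le\sqrt R$, and satisfies $|\psi(0)|\ge n^{-n}/H$. Harnack's inequality for $-\ln|\psi|$ gives $|\psi(w)|\ge|\psi(0)|^3$ for $|w|\le\sqrt R/2$. For $n\ge C$, this radius exceeds the diameter of $\Omega$.

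Each removed factor has modulus at least $|w-w_l|/(2R)$. So if $C_4$ is large, $|u(x_0+we)|>\theta$ whenever $x_0+we\in\Omega$ and $w$ is at distance at least $m^{-6}$ from every $w_l$. Polar coordinates about $x_0$ give $\mathcal D\{|u|\le\theta\}\le Cnm^{-6}\le m^{-4}$.

*Step 2: compression.* Let $a=\lceil C_5n\ln m/\ln n\rceil$ and $r=(a+1)^d$. We prove the lemma for $|I|\ge2r$, so we may assume $2r\le m$. Apply volume sampling to the kernel functions indexed by $I$, comparing with $gQ_a$. It yields $I_0\subseteq I$ with $|I_0|\le r$ and

$$\sum_{i\in I}p_{I_0}(x_i)^2\le m^2(C/a)^a\le\theta^2,$$

provided $C_5$ is large. In particular, at least $r$ points with indices outside $I_0$ lie in $\{p_{I_0}\le\theta\}$.

*Step 3: counting.* Fix any index set $I_0$ of size at most $r$, and condition on its points. If $\sup_\Omega p_{I_0}>n^{-n}$, then (7) shows that $\{p_{I_0}\le\theta\}$ has mass at most $m^{-4}$. The chance that $r$ other points fall in this set is at most $m^{-3r}$.

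There are at most $m^{2r}$ choices of $I_0$. So except with probability $1/m$, every set $I_0$ produced in Step 2 has $\sup_\Omega p_{I_0}\le n^{-n}$. Finally, $p_I\le p_{I_0}$. ∎

*Theorem 4:* There is a constant $C$ with the following property. Let $K'=\lceil Ck\Lambda^{d-1}L^d\rceil\le m$. With probability at least $1-2/m-e^{-k}$, every $I\subseteq[m]$ with $|I|\ge K'$ and every $k$-sparse $f$ satisfy

$$\operatorname{dist}_{\mathcal H}(f,V_I)\le\eta\|f\|_*.$$

*Proof:* Assume (6), and apply Lemma 5 with $n=\lceil C_6N\rceil$. Since $\ln m/\ln n\le dL$, the lemma covers all sets of size at least $K'$.

The distance is the supremum of $\langle f,u\rangle_{\mathcal H}$ over unit vectors $u=gF$ that vanish at the points of $I$. By (1) and (6),

$$\langle f,u\rangle_{\mathcal H}=\sum_\alpha F_\alpha\mu_\alpha\le k^{C_2N}\|f\|_*\sum_\alpha3^{|\alpha|}|F_\alpha|.$$

By Cauchy–Schwarz and (2), the terms with $\|\alpha\|_\infty>n$ contribute at most $(C/n)^{n/2}$ to the last sum.

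Let $q$ be the part of $F$ in $Q_n$. Since $|u|\le n^{-n}$ on $\Omega$, we have $|q|\le(C/n)^{n/2}$ there. Part 1 of Lemma 2 gives the same bound for $\|q\|_1$, with a larger $C$. The whole sum is therefore at most $(C/n)^{n/2}$. For $C_6$ large, (3) completes the proof. ∎

If $k\ge m^\epsilon$, then $\Lambda\le L\le1/\epsilon$. Both $K$ and $K'$ are then $O(k)$, and $\eta$ decays faster than every power of $m$.

## V. EXTENSIONS: REGRESSION AND CANONICAL CORRELATION ANALYSIS

### A. Kernel Matching Pursuit

Identify functions with their values on the sample, and let $P_J$ be the least squares projection onto $V_J$. If KMP selects $I$ for the labels $y$, its fit is $P_Iy$.

*Corollary 1:* On the event of Theorem 4, for every $y\in\mathbb R^m$, KMP with $K'$ basis vectors satisfies

$$\|y-P_Iy\|_S\le\min_{|J|\le k}\|y-P_Jy\|_S+\eta\|y\|_S.$$

*Proof:* Apply Theorem 4 to $f=P_Jy$, and use $\|f\|_S\le\|y\|_S$. ∎

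*Corollary 2:* Condition on inputs in the event of Theorem 2. Let $y=f^*+\xi$, where the $\xi_i$ are centred, uncorrelated and of variance at most $\sigma^2$. For any rule that selects a set $J$ of at most $k$ indices from the data,

$$\mathbb E\|P_Jy-f^*\|_S^2\le\mathbb E\|P_Jf^*-f^*\|_S^2+\frac{4\sigma^2K}m.$$

*Proof:* By orthogonality it suffices to bound $\mathbb E\|P_J\xi\|_S^2$. Split each $f\in V_J$ with $\|f\|_S=1$ into an element of $G$ and a remainder of $\mathcal H$-norm at most $\eta$. This gives

$$\|P_J\xi\|_S\le(1+\eta)\|P_G\xi\|_S+\eta\,\Big\|\frac1m\sum_i\xi_i\kappa(\cdot,x_i)\Big\|_{\mathcal H}.$$

The two norms on the right do not depend on $J$. Their second moments are at most $\sigma^2K/m$ and $\sigma^2/m$. Since $\eta\le1/2$, Minkowski's inequality gives the result. ∎

For $k\ge m^\epsilon$, the noise term is $O(\sigma^2k/m)$, the same order as for a set fixed in advance. For general dictionaries the corresponding rate is $\sigma^2k\ln(m/k)/m$, even with Gaussian noise [22].

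### B. Sparse Kernel Canonical Correlation Analysis

It is suggested in [1] that sparsity can take the place of a regularizer. Correlation is invariant under scaling, so testing this suggestion calls for relative error bounds such as Theorem 2. The correlations in [1] are uncentred, and the leading one can reflect nearly constant functions. We therefore bound the second.

*Corollary 3:* Let the two views be independent, with each satisfying the assumptions of Section III-A. Let $k=o(\sqrt m)$. Then the second empirical canonical correlation, maximized over all choices of $k$ basis vectors in each view, tends to zero in probability.

*Proof:* Enlarging $k$ if necessary, assume $k\to\infty$. Theorem 2 supplies spaces $G_1,G_2$ of dimension $o(\sqrt m)$. Indeed, $\Lambda\le4$ if $k\ge m^{1/4}$, and $\Lambda=O(\ln m)$ always. Add the constant functions to both spaces. Their empirical projections are then $P_{\mathbf 1}+A_1$ and $P_{\mathbf 1}+A_2$, where $A_1,A_2$ are projections that annihilate constants.

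The canonical correlations are the singular values of $P_1P_2$, where $P_l$ projects onto the span selected in view $l$. With probability tending to one, $\|P_l-P_l(P_{\mathbf 1}+A_l)\|=o(1)$ uniformly over the selections. Thus $P_1P_2$ is within $o(1)$ of $P_1(P_{\mathbf 1}+A_1A_2)P_2$. Its second singular value is at most $\|A_1A_2\|_{\mathrm{Frob}}+o(1)$.

By exchangeability, $\mathbb EA_l=\mathbb E[\operatorname{rank}A_l]\,(\mathrm{Id}-P_{\mathbf 1})/(m-1)$. By independence,

$$\mathbb E\|A_1A_2\|_{\mathrm{Frob}}^2=\operatorname{tr}(\mathbb EA_1\,\mathbb EA_2)\le\frac{\dim G_1\dim G_2}{m-1}\longrightarrow0.\qquad∎$$

## VI. CONCLUSION

For a Gaussian kernel of fixed width, the $\binom mk$ subspaces open to a matching pursuit algorithm nearly fit inside one space of dimension $\Theta(k\min\{k,\ln m/\ln k\}^{d-1})$. Randomly chosen examples span such a space. Choosing examples near a line attains the full benefit of selection, up to a constant.

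The results have limits. The constants depend on the dimension, the width and the density bound, so selection may be worth much more for narrow kernels or in high dimension. The statements concern exact arithmetic, and the coefficients involved can be very large. Theorem 3 concerns the best selection, and we have not shown that the greedy rule finds it. We also do not claim that the extra factor $L^d$ in Theorem 4 is optimal.
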